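\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newenvironment{proof}{\par\medskip\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\def\diag{\mathop{\rm diag}}
\def\Re{\mathop{\rm Re}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Sharp comparison of the dynamical systems gradient method\\
with variational regularization at equal discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The dynamical systems gradient method (DSMG), started from zero, is compared
with variational regularization (VR) on individual linear equations with a
matrix or a compact operator. Both methods use the discrepancy principle with
the same constant $C\in(1,2)$. Let $\ve$ be the relative discrepancy.
For exact data VR is always at least as accurate as the DSMG, and the largest
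ratio of the errors is $(2^{1/3}3^{-1/2}+o(1))\ve^{-1/3}$ as $\ve\to0$.
For arbitrary noise the largest ratio has the order $(C-1)^{-1}\ve^{-1/2}$ in
each direction. For isotropic noise of fixed, sufficiently small norm in a
subspace of growing dimension, VR is strictly more accurate with probability
tending to one, unless the solution is a singular vector of the operator.
The test functions on which Hoang and Ramm displayed a large advantage of the
DSMG are singular functions of their integral operator. For that operator, a
polynomial solution and isotropic noise of level $\delta$ in sufficiently high
dimension, the root mean square errors have the orders $\delta^{9/13}$ for the
DSMG and $\delta$ for VR.
\end{abstract}

\section{Introduction}

The gradient version of the Dynamical Systems Method (DSMG) is also known as
Showalter's method or asymptotic regularization \cite{S}, \cite{EHN}.
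Hoang and Ramm \cite{HR} proposed it as an alternative to variational, or
Tikhonov, regularization (VR) for ill-conditioned linear algebraic systems.
They justified a discrepancy principle for it and compared the two methods
numerically. The DSMG was about as accurate as VR in image restoration, and up
to about three times more accurate in computing second derivatives.
Our purpose is to determine how large this advantage can be, and how far it can
be reversed.

Consider the equation $Au=f$, where $A$ is a compact linear operator in a real
or complex Hilbert space $H$, for example a square matrix. Let $y$ be its
minimal-norm solution. The data are $f_\delta=f+e$ with $\|e\|\le\delta$.
Throughout the paper $1<C<2$ and $\|f_\delta\|>C\delta$.
The DSMG returns $u_G:=u_\delta(t)$, where
\begin{equation}\label{flow}
\dot u_\delta=-A^*(Au_\delta-f_\delta),\qquad u_\delta(0)=0,
\end{equation}
and VR returns $u_V:=(A^*A+\alpha)^{-1}A^*f_\delta$. The parameters $t$ and
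$\alpha$ are found from the same discrepancy principle:
\begin{equation}\label{dp}
\|Au_G-f_\delta\|=\|Au_V-f_\delta\|=C\delta .
\end{equation}
The two errors and the relative discrepancy are
$$
E_G:=\|u_G-y\|,\qquad E_V:=\|u_V-y\|,\qquad
\ve:=\frac{C\delta}{\|f_\delta\|}\in(0,1).
$$

The known comparisons favor the gradient method. In the worst case over the
noise, the DSMG with rule \eqref{dp} has the optimal order under every H\"older
source condition, while VR with this rule saturates at $\sqrt\delta$ (see
\cite{G}, \cite{EHN}, \cite{M}). For individual solutions and random noise,
Ali, Kolter and Tibshirani \cite[Theorem 1]{AKT} proved that the mean square
error of the flow at time $1/\alpha$ is at most $1.69$ times that of VR with a
deterministic parameter $\alpha$. Wu et al.\ \cite{W} proved that suitably
stopped gradient descent dominates ridge regression, up to a constant, for
prediction in well-specified random-design regression. Kim et al.\ \cite{K}
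obtained a similar dominance of principal component regression over monotone
filters. These dominance results match or optimize the parameters, and do not
apply to rule \eqref{dp}. We know of no earlier sharp bounds for $E_G/E_V$ under
this rule.

We show that under \eqref{dp} the gradient method does not dominate, with any
constant. The results are the following.

\begin{itemize}
\item For exact data, $1\le E_G/E_V\le\kappa\,\ve^{-1/3}+2$, where
$\kappa:=2^{1/3}3^{-1/2}$ is the best constant. The errors are equal only if $y$
is an eigenvector of $A^*A$ (Theorem \ref{thm1}).

\item For noisy data the advantage of the DSMG is bounded in terms of the part
of the noise that VR fits (Theorem \ref{thm2}). For small $\ve$ the largest
values of $E_V/E_G$ and of $E_G/E_V$ both have the order $(C-1)^{-1}\ve^{-1/2}$.
Every method loses a factor of this order against $\min(E_G,E_V)$ on some
problem (Theorem \ref{thm3}).

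\item Let the noise be random and $\|f\|>(C+1)\delta$. For symmetric noise and
fixed $C$, the DSMG loses at most a factor $O((\|f\|/\delta)^{1/3})$ in root
mean square error, and the exponent is sharp (Theorem \ref{thm4}). For isotropic
noise of growing dimension, with $A,y,\delta,C$ fixed, the errors converge to
errors for exact data, so VR is at least as accurate in the limit
(Theorem \ref{thm5}).

\item The test functions $\sin\pi x$ and $\sin2\pi x$ of \cite{HR} are
eigenfunctions of the integral operator used there. In a model of that
experiment we find the exact orders of both errors for these functions and for a
polynomial. For the polynomial the ranking is reversed when the dimension of the
noise is large (Theorem \ref{thm6}).
\end{itemize}

Theorems \ref{thm1}--\ref{thm5} assume no smoothness of $y$, and the constants
in the bounds do not depend on $A$ or on the dimension. All proofs are given in
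full.

\section{Results}

Put $T:=A^*A$ and $Q:=AA^*$. Let $Av_k=\sigma_kw_k$, $A^*w_k=\sigma_kv_k$,
$\sigma_k>0$, be a singular system of $A$, and let $\lambda_k:=\sigma_k^2$.
For $h\in H$ write $h_k:=\langle h,w_k\rangle$. Thus
$y=\sum_k\sigma_k^{-1}f_kv_k$. The notation $a\asymp b$ means that $a/b$ lies
between two positive constants, which may depend on $C$. Define
$$
p_\alpha(\lambda):=\frac{\alpha}{\alpha+\lambda},\qquad
q_t(\lambda):=e^{-t\lambda}.
$$
We abbreviate $p:=p_\alpha$ and $q:=q_t$. For $(u,r)=(u_V,p)$ and for
$(u,r)=(u_G,q)$ one has
\begin{equation}\label{rep}
f_\delta-Au=r(Q)f_\delta,\qquad u-y=-r(T)y+n_r,\qquad
n_r:=\sum_k\frac{1-r(\lambda_k)}{\sigma_k}\,e_kv_k .
\end{equation}
The component of $f_\delta$ in the null space of $A^*$ has norm at most
$\delta$. Hence $A^*f_\delta\ne0$, and $\|r(Q)f_\delta\|$ is a continuous,
strictly monotone function of the parameter that takes all values in
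$(\delta,\|f_\delta\|)$. So \eqref{dp} determines $t>0$ and $\alpha>0$ uniquely.
Since $0\le r\le1$, it follows from \eqref{dp} that
\begin{equation}\label{two}
(C-1)\delta\le\|r(Q)f\|\le(C+1)\delta,\qquad r=p,\,q.
\end{equation}

\subsection{Exact data}

The comparison rests on the fact that the two filters cross only once on
$(0,\infty)$. Arguments of this type are classical \cite{KN}. A related transfer
from residuals to errors, within one family of filters, is used in
\cite[Lemma 2.10]{BHR}.

\begin{lem}\label{lem1}
Let $\alpha,t>0$ be arbitrary.

{\rm (i)} If $f\ne0$, $c\ge1$ and $\|p(Q)f\|\le c\|q(Q)f\|$, then
$\|p(T)y\|\le c\|q(T)y\|$. The last inequality is strict unless $y$ is an
eigenvector of $T$.

{\rm (ii)} If $A^*h\ne0$ and $\|p(Q)h\|=\|q(Q)h\|$, then $t\alpha<1$ and
$\|A^*q(Q)h\|\le\|A^*p(Q)h\|$.
\end{lem}

\begin{proof}
Put $h:=f$ in case (i) and $c:=1$ in case (ii). Let
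$d_k:=\big(c^2q(\lambda_k)^2-p(\lambda_k)^2\big)|h_k|^2$.
In case (i) one has $\sum d_k\ge0$, because $f$ lies in the range of $A$.
In case (ii) one has $\sum d_k=0$, because $p(0)=q(0)$. The function
$$
\ell(\lambda):=\ln\frac{c\,q(\lambda)}{p(\lambda)}
=\ln c-t\lambda+\ln(1+\lambda/\alpha)
$$
is strictly concave, $\ell(0)\ge0$, and $\ell(\infty)=-\infty$. Since
$\sum d_k\ge0$ and not all $h_k$ vanish, $\ell(\lambda_k)\ge0$ for some $k$.
Hence there is $\lambda_*>0$ such that $\ell>0$ on $(0,\lambda_*)$ and $\ell<0$
on $(\lambda_*,\infty)$.

In case (i),
$$
c^2\|q(T)y\|^2-\|p(T)y\|^2=\sum_k\frac{d_k}{\lambda_k}
\ge\sum_kd_k\Big(\frac1{\lambda_k}-\frac1{\lambda_*}\Big).
$$
Every term of the last sum is nonnegative. All of them vanish only if $f_k=0$
whenever $\lambda_k\ne\lambda_*$, that is, only if $Ty=\lambda_*y$.

In case (ii),
$\|A^*q(Q)h\|^2-\|A^*p(Q)h\|^2=\sum(\lambda_k-\lambda_*)d_k\le0$.
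Moreover $\ell(0)=0$, so concavity gives $1/\alpha-t=\ell'(0)>0$.
\end{proof}

The first theorem covers exact data and, more generally, noise orthogonal to the
range of $A$. For $e=0$ the number $\eta$ below equals $\ve$.

\begin{thm}\label{thm1}
Assume that $A^*e=0$. Put $D:=(C^2\delta^2-\|e\|^2)^{1/2}$ and
$\eta:=D/\|f\|$. Then
\begin{equation}\label{exact}
1\le\frac{E_G}{E_V}\le\kappa\,\eta^{-1/3}+2,\qquad
\kappa=\frac{2^{1/3}}{\sqrt3}.
\end{equation}
Equality holds on the left if and only if $y$ is an eigenvector of $T$.
There are $2\times2$ systems with $e=0$ for which $\eta\to0$ and
$\eta^{1/3}E_G/E_V\to\kappa$.
\end{thm}

\begin{proof}
Here $n_p=n_q=0$, $\|p(Q)f\|=\|q(Q)f\|=D$, and $0<\eta<1$. Lemma \ref{lem1}(i)
with $c=1$ gives $E_V\le E_G$, with strict inequality unless $y$ is an
eigenvector. If $Ty=\lambda y$, both errors equal $D/\sqrt\lambda$.

We turn to the upper bound. Put $x_k:=\lambda_k/\alpha$ and
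$m_k:=p(\lambda_k)^2|f_k|^2/D^2$. Then $\sum m_k=1$ and
$\sum m_k(1+x_k)^2=\eta^{-2}$. Hence $\sum m_kx_k\le\eta^{-1}$. Let
$$
X:=\Big(\frac{27}{4\eta}\Big)^{1/3}>1,\qquad
L:=\sum_{x_k<X}\frac{m_k}{x_k},\qquad U:=\sum_{x_k\ge X}\frac{m_k}{x_k}.
$$
Then $\alpha E_V^2/D^2=L+U$. From $\|q(Q)f\|=D$ and $q\le1$ one gets
\begin{align}
\frac{\alpha E_G^2}{D^2}
&=\frac1X+\sum_k\frac{q(\lambda_k)^2|f_k|^2}{D^2}\Big(\frac1{x_k}-\frac1X\Big)
\notag\\
&\le\frac1X+\sum_{x_k<X}\frac{m_k}{x_k}\,\frac{(1+x_k)^2(X-x_k)}{X}
\le\frac1X+\frac{4(1+X)^3}{27X}\,L.\label{split}
\end{align}
The last step is the inequality of arithmetic and geometric means for the
numbers $\frac{1+x_k}2$, $\frac{1+x_k}2$, $X-x_k$.

Let $m:=\sum_{x_k<X}m_k$, so that $m\le XL$. The Cauchy--Schwarz inequality
gives $(1-m)^2\le U\sum m_kx_k\le U/\eta$. Therefore $1\le U/\eta+2XL$.
We use this to estimate the term $1/X$ in \eqref{split} and obtain
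$$
\frac{E_G^2}{E_V^2}\le\max\Big\{\frac1{X\eta},\ \frac{4(1+X)^3}{27X}+2\Big\}.
$$
The first number equals $4X^2/27$. The second is at most $4X^2/27+4X/9+3$.
Both are at most $(2X/\sqrt{27}+2)^2$, and $2X/\sqrt{27}=\kappa\eta^{-1/3}$.
This proves \eqref{exact}.

For the last assertion take $e=0$, $C\delta=1$, and
\begin{equation}\label{ex1}
A=\diag(1,\sqrt s),\qquad f=(F,1),\qquad F:=\sqrt2\,s^{-3/2},\qquad s\to0.
\end{equation}
From $p(1)F\le1$ one gets $\alpha\le1/(F-1)$. Thus
$E_V^2\le1+\alpha^2/s^3\le\frac32+o(1)$. At time $s^{-1/2}$ the squared residual
of the flow is $F^2e^{-2/\sqrt s}+e^{-2\sqrt s}$, which is less than $1$ for
small $s$. Hence $t<s^{-1/2}$ and $E_G^2\ge e^{-2ts}/s=(1-o(1))/s$.
Since $\eta^2\sim s^3/2$,
$$
\frac{E_G^2}{E_V^2}\ge\frac{2-o(1)}{3s}=(\kappa^2-o(1))\,\eta^{-2/3}.
$$
Together with \eqref{exact} this gives the stated limit.
\end{proof}

\begin{rem}{\rm
The proof of the upper bound uses only the relations $0\le q\le1$ and
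$\|q(Q)f\|=D$. Thus, for exact data and to leading order, the largest loss of
the DSMG against VR is as large as that of any spectral filter with values in
$[0,1]$.}
\end{rem}

\subsection{Noisy data}

By Theorem \ref{thm1}, the DSMG can be more accurate than VR only if
$A^*e\ne0$. The relevant part of the noise is measured by
$$
\omega:=\delta^{-1}\langle Q(Q+\alpha)^{-1}e,e\rangle^{1/2}
=\delta^{-1}\Big(\sum_k(1-p(\lambda_k))|e_k|^2\Big)^{1/2}\in[0,1].
$$

\begin{lem}\label{lem2}
Let $t$ and $\alpha$ satisfy \eqref{dp}. Then $|p-q|\le1-p$, and
\begin{gather}
\min(E_G,E_V)\ge(C-1)\delta\sqrt{\ve/\alpha},\label{low}\\
\max(\|n_p\|,\|n_q\|)\le\omega\delta/\sqrt\alpha,\label{noise}\\
\sum_k\frac{(p(\lambda_k)-q(\lambda_k))^2}{\lambda_k}|h_k|^2
\le\frac{\|p(Q)h\|}{\alpha}\big(\|p(Q)h\|^2+\|q(Q)h\|^2\big)^{1/2},
\qquad h\in H.\label{diff}
\end{gather}
\end{lem}

\begin{proof}
For every $\beta>0$ one has $\lambda p_\beta(\lambda)\le\beta$, and therefore
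\begin{equation}\label{grad}
\|A^*p_\beta(Q)h\|^2\le\beta\,\|h\|\,\|p_\beta(Q)h\|.
\end{equation}
Let $u$ be $u_G$ or $u_V$, and let $\rho:=f_\delta-Au$. By \eqref{grad} and
Lemma \ref{lem1}(ii), $\|A^*\rho\|\le C\delta\sqrt{\alpha/\ve}$.
Since $A(y-u)=\rho-e$,
\begin{equation}\label{dual}
\|y-u\|\,\|A^*\rho\|\ge\Re\langle\rho-e,\rho\rangle\ge C(C-1)\delta^2.
\end{equation}
This proves \eqref{low}.

Put $x:=\lambda/\alpha$. Since $t\alpha<1$ and $\tanh(x/2)\le x/2$,
$$
1-q\le1-e^{-x}\le\frac{2x}{2+x},\qquad 1-p=\frac x{1+x}\le\frac{2x}{2+x}.
$$
As $(2+x)^2\ge4(1+x)$, it follows that $(1-r)^2/\lambda\le(1-p)/\alpha$ for
$r=p,q$. This is \eqref{noise}. It also follows that $0\le1-q\le2(1-p)$, that
is, $|p-q|\le1-p=xp$. Hence $(p-q)^2/\lambda\le p|p-q|/\alpha$. The
Cauchy--Schwarz inequality and the bound $(p-q)^2\le p^2+q^2$ now give
\eqref{diff}.
\end{proof}

The next theorem is a lower bound for the error of the DSMG on every problem.

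\begin{thm}\label{thm2}
For all $A$, $y$ and $e$ with $\|e\|\le\delta$ one has
\begin{equation}\label{gain}
E_V\le\Big(1+\frac{9\,\omega}{(C-1)\sqrt\ve}\Big)E_G .
\end{equation}
For fixed $C$ the order $\omega/\sqrt\ve$ is attained: there is $c_0>0$ such
that for all $\theta\in(0,1]$ and all small $s>0$ some $2\times2$ system has
$\ve\asymp s$, $\omega\asymp\theta$ and $E_V/E_G\ge c_0\,\omega/\sqrt\ve$.
\end{thm}

\begin{proof}
Put $a:=\|p(Q)f\|$, $b:=\|q(Q)f\|$, $w:=\omega\delta$ and
$\gamma:=\omega/((C-1)\sqrt\ve)$. By \eqref{low} and \eqref{two},
\begin{equation}\label{gam}
w/\sqrt\alpha\le\gamma E_G,\qquad w/b\le\gamma .
\end{equation}
Expand the equality $\|p(Q)(f+e)\|^2=\|q(Q)(f+e)\|^2$. Since $(p-q)^2\le1-p$
and $q^2-p^2\le2(1-p)$,
\begin{align*}
a^2-b^2&=2\Re\big\langle(q+p)(Q)f,(q-p)(Q)e\big\rangle
+\big\langle(q^2-p^2)(Q)e,e\big\rangle\\
&\le2(a+b)w+2w^2 .
\end{align*}
Thus $(a-w)^2\le b^2+2bw+3w^2\le(b+2w)^2$, and so $a\le b+3w$.

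Suppose first that $b\ge3w$. Apply Lemma \ref{lem1}(i) with $c:=1+3w/b$, and
note that $c\le\min(2,1+3\gamma)$. By \eqref{rep}, \eqref{noise} and
\eqref{gam},
$$
E_V\le c\|q(T)y\|+\|n_p\|\le c\,(E_G+\|n_q\|)+\|n_p\|\le(1+6\gamma)E_G .
$$
Suppose now that $b<3w$. Then $a<6w$, and \eqref{diff} with $h=f$ gives
$\|(p-q)(T)y\|^2\le6\sqrt{45}\,w^2/\alpha\le49w^2/\alpha$. Hence
$$
E_V\le E_G+\|(p-q)(T)y\|+\|n_p\|+\|n_q\|\le E_G+9w/\sqrt\alpha\le(1+9\gamma)E_G .
$$
This proves \eqref{gain}.

For the second assertion take $A=\diag(1,\sqrt s)$, $f=(\delta/s,0)$ and
$e=(0,\theta\delta)$. Then $\ve\asymp s$. By \eqref{two}, $\alpha\asymp s$ and
$t=O(\ln(1/s))$. Hence $\omega\asymp\theta$,
$$
E_V\ge\frac{\theta\delta\sqrt s}{s+\alpha}\asymp\frac{\omega\delta}{\sqrt\ve},
\qquad E_G\le(C+1)\delta+t\sqrt s\,\delta=O(\delta),
$$
and the assertion follows.
\end{proof}

For arbitrary noise the two methods can gain and lose equally much. Extremal
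data exist for every sufficiently ill-conditioned operator.

\begin{thm}\label{thm3}
{\rm (i)} For all $A$, $y$ and $e$ with $\|e\|\le\delta$,
$$
\max\Big(\frac{E_G}{E_V},\frac{E_V}{E_G}\Big)\le1+\frac3{(C-1)\sqrt\ve}.
$$

{\rm (ii)} Let $A$ have positive singular values $\sigma_i,\sigma_j$ with
$s:=(\sigma_j/\sigma_i)^2\le1/100$, and let $\delta>0$. Then there are data
$f_\delta$ with $0.98s\le\ve\le1.04s$, and minimal-norm solutions $y',y''$ with
$\|Ay'-f_\delta\|=\|Ay''-f_\delta\|=\delta$, such that
$$
E_V\ge\Lambda E_G\ \text{ for } y=y',\qquad
E_G\ge\Lambda E_V\ \text{ for } y=y'',\qquad
\Lambda:=\frac1{21(C-1)\sqrt\ve}.
$$
Moreover, every $z\in H$ satisfies $\|z-y\|\ge\Lambda\min(E_G,E_V)$ for at least
one of the choices $y=y'$, $y=y''$.
\end{thm}

\begin{proof}
By \eqref{diff} with $h=f_\delta$,
$\|u_G-u_V\|\le2^{1/4}C\delta/\sqrt\alpha\le3\delta/\sqrt\alpha$. Together with
\eqref{low} this gives (i).

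In (ii) we may divide $A$ by $\sigma_i$, since this multiplies all errors by the
same number. All vectors below are written in the bases $v_i,v_j$ and
$w_i,w_j$, in which $A=\diag(1,\sqrt s)$. Take
$$
f_\delta:=\delta\Big(\frac{1+s}{s}\sqrt{C^2-\tfrac1{16}},\ \frac12\Big).
$$
Then $s/(1+3s/2)\le\ve\le4s/\sqrt{15}$, which gives the bounds on $\ve$.
The residual of VR with parameter $s$ is $\delta(\sqrt{C^2-1/16},\,1/4)$, so
$\alpha=s$.

The second coordinate of the residual of the DSMG is $e^{-ts}\delta/2$.
Hence its first coordinate is at least $\sqrt3\,\delta/2$, which implies
$e^t\le3/s$. Thus $ts\le s\ln(3/s)<0.1$ and $e^{-ts}\delta/2\ge0.45\delta$.
Consequently the second coordinates of $u_G$ and $u_V$ differ by at least
$\delta/(5\sqrt s)$.

Let $u$ be $u_G$ or $u_V$, and let $(\rho_1,\rho_2)$ be its residual. Put
$e=(e_1,e_2):=(\sqrt{\delta^2-\rho_2^2},\,\rho_2)$, and define $y$ by
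$Ay=f_\delta-e$. Then $\|e\|=\delta$ and $y-u=(\rho_1-e_1,0)$. Since
$\rho_1\ge e_1\ge\sqrt3\,\delta/2$,
$$
\|y-u\|=\frac{(C^2-1)\delta^2}{\rho_1+e_1}\le2(C-1)\delta .
$$
Call this solution $y'$ if $u=u_G$, and $y''$ if $u=u_V$. The second coordinates
of $y'$ and $y''$ are those of $u_G$ and $u_V$. So each of $\|u_V-y'\|$,
$\|u_G-y''\|$, $\|y'-y''\|$ is at least $\delta/(5\sqrt s)$. In particular,
every $z$ is at distance at least $\delta/(10\sqrt s)$ from $y'$ or from $y''$.
All the assertions now follow from $1/(20(C-1)\sqrt s)\ge\Lambda$.
\end{proof}

The two problems in (ii) have the same data. So the last assertion is a lower
bound for every method, including any rule for choosing between $u_G$ and $u_V$.

\subsection{Random noise}

In this subsection $y$ is fixed, $e$ is a random vector with $\|e\|\le\delta$,
and $\|f\|>(C+1)\delta$. The last condition guarantees $\|f_\delta\|>C\delta$.
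Put
$$
R_G:=(\Ex E_G^2)^{1/2},\qquad R_V:=(\Ex E_V^2)^{1/2}.
$$
Define nonrandom numbers $\alpha_\pm$ by
$\|p_{\alpha_\pm}(Q)f\|=(C\pm1)\delta$. By \eqref{two},
$\alpha_-\le\alpha\le\alpha_+$.

In the proof of Theorem \ref{thm3} the noise cancels a component of the error.
Symmetric noise cannot do this on average, and the exponent of the loss drops
from $1/2$ to $1/3$.

\begin{thm}\label{thm4}
Assume that $\|f\|>(C+1)\delta$ and that $e$ and $-e$ have the same
distribution. Then for every realization of the noise
$$
E_G\le\frac9{(C-1)^{4/3}}\Big(\frac{\|f\|}{\delta}\Big)^{1/3}R_V .
$$
In particular, the same bound holds for $R_G$. For each $C$ the exponent $1/3$
in the bound for $R_G$ cannot be lowered.
\end{thm}

\begin{proof}
By \eqref{rep},
$E_V^2=\sum_k\lambda_k^{-1}|(1-p(\lambda_k))e_k-p(\lambda_k)f_k|^2$.
If $\Re(f_k\bar e_k)\le0$, the $k$-th term is at least
$$
\frac{p_{\alpha_-}(\lambda_k)^2|f_k|^2}{\lambda_k}
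+\frac{\lambda_k|e_k|^2}{(\lambda_k+\alpha_+)^2}.
$$
This expression is even in $e$, and the sign condition holds for $e$ or for
$-e$. Hence
\begin{equation}\label{sym}
R_V^2\ge\frac{B^2}2+\frac12\sum_k\frac{\lambda_k\,\Ex|e_k|^2}{(\lambda_k+\alpha_+)^2},
\qquad B:=\|p_{\alpha_-}(T)y\| .
\end{equation}

Next we show that
\begin{equation}\label{quasi}
E_G\le2\|p_\beta(T)y\|+(C+2)\delta/\sqrt\beta\qquad\text{for all }\beta>0.
\end{equation}
This is a form of the known quasioptimality of the discrepancy principle
(cf.\ \cite{RH}). Since $(1-e^{-\tau\lambda})^2\le\tau\lambda$, one has
$\|u_\delta(\tau)-y\|\le\|q_\tau(T)y\|+\delta\sqrt\tau$ for all $\tau\ge0$.
As in \cite[proof of Theorem 3]{HR}, the error does not increase on $[0,t]$.
Indeed, the residual $\rho=f_\delta-Au_\delta(\tau)$ has norm at least $C\delta$
there, so
$\frac{d}{d\tau}\|u_\delta(\tau)-y\|^2=-2\Re\langle\rho,\rho-e\rangle\le0$.
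If $t\ge1/\beta$, then \eqref{quasi} follows by taking $\tau=1/\beta$, because
$q_{1/\beta}\le p_\beta$. If $t<1/\beta$, it follows by taking $\tau=t$, because
$$
\|q(T)y\|^2\le\sum_{\lambda_k<\beta}\frac{|f_k|^2}{\lambda_k}
+\frac{\|q(Q)f\|^2}{\beta}
\le4\|p_\beta(T)y\|^2+\frac{(C+1)^2\delta^2}{\beta}.
$$

Put $\theta:=(C-1)\delta/\|f\|<1$. From
$\|p_{\alpha_-}(Q)f\|^2\le B\|A^*p_{\alpha_-}(Q)f\|$ and \eqref{grad} one gets
$B\ge(C-1)\delta\sqrt{\theta/\alpha_-}$. Choose $\beta:=\alpha_-\theta^{-1/3}$.
Then $p_\beta\le\theta^{-1/3}p_{\alpha_-}$ and
$\delta/\sqrt\beta\le\theta^{-1/3}B/(C-1)$. By \eqref{quasi} and \eqref{sym},
$$
E_G\le\frac{3C}{C-1}\,\theta^{-1/3}B\le\frac{3\sqrt2\,C}{C-1}\,\theta^{-1/3}R_V .
$$
Since $3\sqrt2\,C<9$, this is the asserted bound.

To see that the exponent is sharp, add a zero row and column to example
\eqref{ex1}. Take $A=\diag(1,\sqrt s,0)$, $f=\sqrt{C^2-1}\,\delta\,(F,1,0)$, and
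$e=(0,0,\pm\delta)$ with equal probabilities. Then $A^*e=0$, the errors are not
random, and their ratio is the same as in \eqref{ex1}. So
$R_G/R_V\asymp(\|f\|/\delta)^{1/3}$ as $s\to0$.
\end{proof}

The noise in the experiments of \cite{HR} is a Gaussian vector scaled to have
norm $\delta$. Accordingly, we call $e$ {\it isotropic of dimension $N$} if it
is uniformly distributed on the sphere of radius $\delta$ in an $N$-dimensional
subspace $H_N$ of $H$.

\begin{thm}\label{thm5}
Assume that $\|f\|>(C+1)\delta$ and that $e$ is isotropic of dimension $N$.

{\rm (i)} With $d:=\sum_k\lambda_k/(\lambda_k+\alpha_-)$ and
$x_+:=\max(x,0)$, one has
$$
\Ex\Big(\frac{E_V}{E_G}-1\Big)_+^2\le
\frac{162}{(C-1)^2}\,\frac{\|f\|}{\delta}\,\frac dN .
$$

{\rm (ii)} Let $\dim H=\infty$, let $A,y,\delta,C$ be fixed, and let
$N\to\infty$, with arbitrary subspaces $H_N$. Then $E_G$ and $E_V$ converge in
mean square to the errors of the two methods for the exact data $f$ at the
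discrepancy $\sqrt{C^2-1}\,\delta$. If $y$ is not an eigenvector of $T$, the
probability that $E_V<E_G$ tends to $1$.
\end{thm}

\begin{proof}
Let $P_N$ be the orthogonal projector onto $H_N$. Then
$\Ex|e_k|^2=\delta^2\|P_Nw_k\|^2/N$. Since $\alpha\ge\alpha_-$, this gives
$\Ex\,\omega^2\le d/N$. Also $1/\ve\le2\|f\|/\delta$. Now (i) follows from
\eqref{gain}.

For (ii), note that $\sum_k\|P_Nw_k\|^2\le N$. Hence, for every $m$,
$$
\Ex\|A^*e\|^2\le\delta^2\Big(\frac1N\sum_{k\le m}\lambda_k+\sup_{k>m}\lambda_k\Big).
$$
Since $A$ is compact, $A^*e\to0$ in probability. By \eqref{noise} both errors
are at most $\|y\|+\delta/\sqrt{\alpha_-}$. It is therefore enough to prove that
they converge to the stated limits along any nonrandom sequence of vectors $e$
with $\|e\|=\delta$ and $A^*e\to0$.

Let $r$ be one of the two filters, with a fixed parameter. Then
$0\le1-r(\lambda)^2\le{\rm const}\cdot\lambda$, and so
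\begin{align*}
\|r(Q)f_\delta\|^2&=\|r(Q)f\|^2+\delta^2+2\Re\langle r(T)^2y,A^*e\rangle
-\langle(1-r^2)(Q)e,e\rangle\\
&\longrightarrow\|r(Q)f\|^2+\delta^2 .
\end{align*}
The left side is monotone in the parameter, and the limit is continuous and
strictly monotone. Hence $t$ and $\alpha$ converge to the positive parameters at
which $\|r(Q)f\|=\sqrt{C^2-1}\,\delta$, and the vectors $r(T)y$ in \eqref{rep}
converge accordingly. Finally, $n_p,n_q\to0$ by \eqref{noise}, because
$\omega\delta\le\|A^*e\|/\sqrt\alpha$. The last assertion follows from
Theorem \ref{thm1}.
\end{proof}

\section{Computation of second derivatives}

The first experiment of \cite{HR} uses a discretization of the operator
$$
(Au)(x)=\int_0^1K(x,\xi)u(\xi)\,d\xi,\qquad
K(x,\xi)=\min(x,\xi)\big(\max(x,\xi)-1\big),
$$
in the real space $L^2(0,1)$. The function $g=Au$ solves $g''=u$,
$g(0)=g(1)=0$. Thus $A=A^*$, and a singular system is
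$v_k=-w_k=\sqrt2\sin k\pi x$, $\lambda_k=(k\pi)^{-4}$.

As a model of that experiment we keep the operator $A$ itself and take isotropic
noise in the span of $v_1,\dots,v_N$. In this section the constants in $\asymp$
and $O(\cdot)$ depend only on $y$ and $C$.

\begin{thm}\label{thm6}
In this model let $\delta$ be sufficiently small and $N\ge\delta^{-1/4}$.

{\rm (i)} If $y=\sin j\pi x$ for a fixed integer $j\ge1$, then
$$
R_G\asymp\delta,\qquad R_V\asymp\delta+\delta^{3/8}N^{-1/2}.
$$

{\rm (ii)} If $y=x-2x^3+x^4$, then
$$
R_G\asymp\delta^{9/13},\qquad R_V\asymp\delta+\delta^{3/8}N^{-1/2}.
$$
In this case $E_G\asymp\delta^{9/13}$ holds for every $e\in L^2(0,1)$ with
$\|e\|\le\delta$.
\end{thm}

\begin{proof}
In both cases $y=Tz$ with $z\ne0$. In case (ii) one has $z=24$, since
$y''''=24$ and both $y$ and $y''$ vanish at $0$ and $1$. Hence $f=QAz$ and
$\|p_\beta(Q)f\|/\beta\to\|Az\|>0$ as $\beta\to0$. It follows that
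$\alpha_\pm\asymp\delta$. For $\beta\asymp\delta$,
\begin{equation}\label{var}
\sum_{k\le N}\frac{\lambda_k}{(\lambda_k+\beta)^2}\asymp\delta^{-5/4}.
\end{equation}
For the upper bound, estimate the terms by $1/\lambda_k$ if $k\le\delta^{-1/4}$
and by $\lambda_k/\beta^2$ otherwise. For the lower bound, note that each term
with $\frac12\delta^{-1/4}\le k\le\delta^{-1/4}$ is of order $1/\delta$.

One has $\Ex|e_k|^2=\delta^2/N$ for $k\le N$, and $e_k=0$ for $k>N$. By
\eqref{rep},
$$
E_V\le\alpha_+\|z\|+\Big(\sum_k\frac{\lambda_k|e_k|^2}{(\lambda_k+\alpha_-)^2}\Big)^{1/2}.
$$
With \eqref{var} this gives the upper bound for $R_V$. The lower bound follows
from \eqref{sym}, \eqref{var} and the inequality $B\ge(C-1)\delta/\|A\|$.

Consider the DSMG in case (i). By \eqref{two},
$\|q(T)y\|\le(C+1)\delta/\sigma_j$ and $t\le t_+$, where $t_+=O(\ln(1/\delta))$
is not random. Since $1-q(\lambda)\le t_+\lambda$ and $N\ge\delta^{-1/4}$,
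$$
\Ex\|n_q\|^2\le\frac{t_+^2\delta^2}{N}\sum_k\lambda_k=O(\delta^2).
$$
Thus $R_G=O(\delta)$. On the other hand, $\|A\|E_G\ge\|Au_G-f\|\ge(C-1)\delta$.

In case (ii), $|f_k|\asymp k^{-7}$ for odd $k$ and $f_k=0$ for even $k$. For
fixed $m>1$ and all $t\ge1$,
$$
\sum_{k\ {\rm odd}}k^{-m}e^{-2t\lambda_k}\asymp t^{-(m-1)/4}.
$$
Indeed, for $k\ge t^{1/4}$ the exponential factor is of order one, and each term
with $k<t^{1/4}$ is $O(t^{-m/4})$. Taking $m=10,14,18$, one gets
$$
\|q(T)y\|\asymp t^{-9/8},\qquad\|q(Q)f\|\asymp t^{-13/8},\qquad
\|A^*q(Q)f\|\asymp t^{-17/8}.
$$
By \eqref{two}, for small $\delta$ one has $t\ge1$, and then
$t\asymp\delta^{-8/13}$. Hence
$$
E_G\le\|q(T)y\|+\delta\sqrt t=O(\delta\sqrt t),\qquad
\|A^*q(Q)f_\delta\|\le\|A^*q(Q)f\|+\delta/\sqrt t=O(\delta/\sqrt t).
$$
The second estimate and \eqref{dual} give the matching lower bound for $E_G$.
So $E_G\asymp\delta\sqrt t\asymp\delta^{9/13}$. This argument used only
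$\|e\|\le\delta$.
\end{proof}

\begin{rem}{\rm
For the test functions of \cite{HR}, Theorem \ref{thm6} gives
$R_V/R_G\asymp1+\delta^{-5/8}N^{-1/2}$. This is the order that appears in
Theorem \ref{thm5}(i), since $d\asymp\delta^{-1/4}$ here. For
$N\asymp\delta^{-1/4}$ it is the largest order, $\delta^{-1/2}$, allowed by
Theorem \ref{thm3}. For the polynomial,
$$
R_G/R_V\asymp\min\big(\delta^{-4/13},\ N^{1/2}\delta^{33/104}\big).
$$
So the DSMG is the more accurate method when $N\delta^{33/52}\to0$, and VR is the
more accurate one when $N\delta^{33/52}\to\infty$.}
\end{rem}

\section{Concluding remarks}

The observation in \cite{HR} that the DSMG can be much more accurate than VR is
confirmed, and its extent is determined. At equal discrepancy and fixed $C$, the
gain is at most of order $\ve^{-1/2}$, and it requires noise that VR fits.
The loss can be of order $\ve^{-1/2}$ for arbitrary noise, and of order
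$\ve^{-1/3}$ for exact data or, in the mean square sense, for symmetric noise.
All these exponents are sharp.

The results concern a zero initial value and a common constant $C\in(1,2)$.
In Theorems \ref{thm5}(ii) and \ref{thm6} this constant is fixed. These two
statements do not cover statistical stopping rules such as the one in
\cite{BHR}, which correspond to $C\to1$ as $N\to\infty$. The best leading
constant was found only in Theorem \ref{thm1}. In Theorems
\ref{thm2}--\ref{thm4} the best constants remain open.

\end{document}
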